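# NONPARAMETRIC IDENTIFICATION OF TWO-CHANNEL NONLINEAR SYSTEMS WITH ARBITRARILY COUPLED WHITE INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Hammerstein channels with a common output are studied when each input is an i.i.d. sequence, but the two sequences may depend on each other in any way, also across time. The linear subsystems are known, stable and normalized. The input densities are bounded above and away from zero on an interval, and the output noise is Gaussian. The characteristics vanish at zero and are Hölder with exponent $1/2<s\le1$. If the amplitude responses of the channels are not proportional, the best pointwise rate, uniformly over the joint laws of the inputs, is $n^{-s/(2s+1)}$. If they are proportional and nowhere zero while the transfer functions differ, it is exactly $n^{-s/(2s+1)}\log n$. One linear estimate attains both rates. If the transfer functions coincide, identifiability can fail. For any number of channels, the first rate holds if and only if a polygon condition on the amplitude responses fails. Every three-channel system with sufficiently weak memory is unidentifiable under some stationary joint law of the inputs.

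## 1. Introduction

The system considered in this paper has several channels, each consisting of a memoryless characteristic $m_i$ followed by a linear filter $G_i$. Only the inputs $U_{t,i}$ and the noisy sum of the channel outputs are measured. For two channels with independent white inputs, Greblicki and Pawlak [7] recovered each characteristic at the rate $n^{-1/3}$, and observed that further channels would not change this rate.

They also admitted dependent inputs, but their regression formulas use the fact that the *pairs* $(U_{t,1},U_{t,2})$ are independent in time. This is much stronger than whiteness of each input. If $U_{t,2}=U_{t-1,1}$, both inputs are white and they are independent at each instant, yet the regression of the output on $U_{t,2}$ mixes $m_2$ with $m_1$. Dependence across time arises when both inputs come from one source, as in stereophonic echo cancellation [14]. We ask which systems can be identified, and how fast, if all we know of the dependence is that each input by itself is white.

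Nonparametric identification of block-oriented systems is surveyed in [8]. Dependent covariates in the static additive model have been treated by Stone [15], Wahl [18] and, recently, Ferrere, Gamboa and Loubes [3]. There the observations are independent, so the present question does not arise.

The closest results come from probability theory. Gray, Neuhoff and Shields [6] bounded the distance between two arbitrarily coupled stationary processes from below by means of their spectra. That non-Gaussian signals reveal the phase of a filter is the theme of Lii and Rosenblatt [9]. Behind it lies the characterization of the normal law by Pólya [11], whose stability was studied by Meshalkin [10]. Random variables that can be coupled to have a constant sum are called jointly mixable, see Gaffke and Rüschendorf [4] and Wang and Wang [19]. For normal laws the criterion is a polygon inequality. Optimal stationary couplings of processes are studied in [13].

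To our knowledge, no identification rates have been given for arbitrarily coupled white inputs. We obtain them for known filters, bounded inputs and Hölder characteristics with exponent in $(1/2,1]$. For example, for

$$Y_t=m_1(U_{t,1})+b\,m_1(U_{t-1,1})+m_2(U_{t,2})+\tfrac12m_2(U_{t-1,2})+\varepsilon_t$$

with Lipschitz characteristics and Gaussian noise, the minimax rate is $n^{-1/3}$ for all but two values of $b$. At $b=1/2$ identifiability fails. At $b=2$ the rate is exactly $n^{-1/3}\log n$. The main tool is a stability result of Pólya's type which controls the range of a random variable (Lemma 3). We also show that three white signals can cancel exactly for a whole neighbourhood of filters.

## 2. Identification Algorithm

The system has $p\ge2$ channels and is described by

$$Y_t=\sum_{i=1}^p\sum_{j=0}^\infty g_{j,i}\{m_i(U_{t-j,i})+\eta_{t-j,i}\}+\varepsilon_t .\tag{1}$$

The noises are zero mean i.i.d. sequences with finite variances, independent of each other and of the inputs. The noise $\varepsilon_t$ is Gaussian with positive variance, which is used only for lower bounds. We write $G_i(z)=\sum_j g_{j,i}z^j$ and assume that

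$$\text{the } g_{j,i}\text{ are known and decay exponentially in }j,\qquad g_{0,i}=1.\tag{2}$$

For each $i$,

$$\{U_{t,i}\}_{t\in\mathbb Z}\text{ is i.i.d. with a density }f_i\text{ on }[-1,1],\qquad 0<\underline f\le f_i\le\bar f<\infty.\tag{3}$$

Any joint law of the $p$ sequences with these marginal laws, stationary or not, is called a *coupling*. The vector $m=(m_1,\dots,m_p)$ belongs to the class $\mathcal M$ defined by

$$m_i(0)=0,\qquad |m_i(v)-m_i(v')|\le L|v-v'|^s,\qquad \tfrac12<s\le1.\tag{4}$$

Some knowledge of the filters is indispensable. Let $U_{t,2}=U_{t-1,1}$ and let the internal noises vanish. Then replacing $G_1$ by $G_1+czG_2$ and $m_2$ by $m_2-cm_1$ does not change the output, whatever the system.

The inputs and the output are observed for $t=1,\dots,n$. We fix $u\in[-1,1]$, $u\neq0$, and study

$$\mathcal R_n=\inf_{\hat m}\ \sup_{\text{couplings}}\ \sup_{m\in\mathcal M}\ \sum_{i=1}^pE|\hat m_i(u)-m_i(u)|.$$

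Throughout, $n$ is large, and $c,C$ are positive constants which do not depend on $n$, $m$ or the coupling. We put

$$h=n^{-1/(2s+1)},\qquad r=h^s,\qquad K=\lceil\log^2n\rceil,$$

so that $nr^2h=1$.

Let $S_t(m)=\sum_i\sum_{j\ge0}g_{j,i}m_i(U_{t-j,i})$ be the noiseless output, and let $S_t^K(m)$ be the same sum restricted to $j\le K$. By $S(m)$ and $S^K(m)$ we denote the vectors of these values for $K<t\le n$, and by $|\cdot|$ the Euclidean norm. The vector $S^K(m)$ involves only observed inputs, and $|S(m)-S^K(m)|\to0$ uniformly. The estimate is

$$\hat m_i(u)=\sum_{t=K+1}^n w_tY_t,\quad\text{where $w$ minimizes}\quad |w|^2+\sup_{m\in\mathcal M}\{\langle w,S^K(m)\rangle-m_i(u)\}^2.\tag{5}$$

It uses neither the densities nor the coupling. Such weights, and the following lemma, belong to the theory of optimal recovery, see Donoho [2]. In system identification they were used by Roll, Nazin and Ljung [12].

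**Lemma 1** Let $\omega=\sup\{\max_i|m_i(u)|:\ m\in\mathcal M,\ |S(m)|\le1\}$. Then $E\{|\hat m_i(u)-m_i(u)|\mid\text{inputs}\}\le C\omega$ for all $m\in\mathcal M$.

*Proof.* The class $\mathcal M$ is convex, symmetric and compact in the uniform norm. Since $|S^K(m)|\le1/2$ implies $|S(m)|\le1$, scaling gives $m_i(u)\le\omega+2\omega|S^K(m)|$ on $\mathcal M$. Thus

$$\max_{m\in\mathcal M}\ \min_{|w|\le2\omega}\{m_i(u)-\langle w,S^K(m)\rangle\}\le\omega .$$

By the minimax theorem and symmetry, the minimum in (5) is at most $5\omega^2$. The total noise in (1) has a bounded spectral density, so it contributes at most $C|w|$ to the mean error. So does the truncation. □

Always $\omega\le L$. It therefore suffices to bound $\omega$ outside an event of probability $O(1/n)$.

## 3. Linear Subsystems Driven by White Signals

By a *filter* we mean $B(z)=\sum_{j\in\mathbb Z}b_jz^j\not\equiv0$ with real, exponentially decaying coefficients. It acts by $(B\xi)_t=\sum_jb_j\xi_{t-j}$, and $\|B\|^2=\sum_jb_j^2$. Let $P_n$ and $\|\cdot\|_n$ denote the relative frequency and the root mean square over $2K<t\le n-K$. For a fixed filter, separating the lags $|j|\le K$ from the others gives

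$$m\in\mathcal M,\ \ |S(m)|\le1\quad\Longrightarrow\quad\|BS(m)\|_n\le Cn^{-1/2}.\tag{6}$$

Let $\mathcal X_i$ consist of the functions $x$ which satisfy the Hölder condition in (4) and $Ex(U_{t,i})=0$. We write $\sigma^2(x)=Ex^2(U_{t,i})$, and $Bx$ for the filter applied to the sequence $x(U_{t,i})$. By (3), for all $v\in[-1,1]$ and $y>0$,

$$P\{|x(U_{t,i})-x(v)|<y\}\ge\underline f\min\{1,(y/L)^{1/s}\}.\tag{7}$$

The next lemma concerns one input at a time. It therefore holds under every coupling.

**Lemma 2** Fix $i$ and a filter $B$. Put $e_n=Cn^{-s/2}$, with $C$ large enough, and $\nu_n=n^{-1/4}\log^2n$. With probability $1-O(1/n)$, for all $x\in\mathcal X_i$ and all real $y$,

$$\big|\,\|Bx\|_n-\|B\|\sigma(x)\big|\le C\sigma(x)/\log n+Cn^{-1/2},\tag{8}$$

$$\sqrt{P\{(Bx)_0>y+e_n\}}-\nu_n\le\sqrt{P_n\{Bx>y\}}\le\sqrt{P\{(Bx)_0>y-e_n\}}+\nu_n.\tag{9}$$

*Proof.* We may truncate $B$ to $|j|\le K$, at a uniform cost $O(1/n)$. Split the times into residue classes modulo $2K+1$. Each class has $k\ge n/(4K)$ elements, and within a class the filtered values are i.i.d. It is enough to prove the bounds in every class.

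Divide $[-1,1]$ into $N=\lceil n^{1/(2s)}\rceil$ equal cells. Replacing $x$ by its conditional means on the cells changes it by at most $Cn^{-1/2}$. Let the vector $\phi$ list an orthonormal basis, in $L^2(f_i)$, of the centered step functions. Then $|\phi|^2\le CN$. The vectors $\sum_jb_j\phi(U_{t-j,i})$ have squared length at most $CN$ and covariance $\|B\|^2I$.

The matrix Chernoff inequality [17] applies to $k$ i.i.d. vectors of dimension at most $N$, with second moment matrix $I$ and squared length at most $M$. It states that their empirical second moment matrix is within $\delta<1$ of $I$ in operator norm, except with probability $2Ne^{-k\delta^2/(3M)}$. We take $\delta=1/\log n$. Since $s>1/2$, we have $N\le n^{1-c}$, and (8) follows.

The class $\mathcal X_i$ has a uniform $n^{-s/2}$-net with at most $e^{C\sqrt n}$ elements. Restrict $x$ to this net, and $y$ to a grid of step $n^{-s/2}$ in a bounded interval containing all values of $Bx$. For a frequency $\hat q$ in $k$ trials with success probability $q$,

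$$P\{|\sqrt{\hat q}-\sqrt q|>\nu_n\}\le2e^{-k\nu_n^2}.$$

This is Chernoff's bound, combined with the fact that the Kullback–Leibler divergence dominates the squared Hellinger distance. As $k\nu_n^2\ge c\sqrt n\log^2n$, the union bound gives (9). □

For a random variable $X$ and a summable sequence $a$, let $X^a=\sum_ja_jX_j$, where the $X_j$ are independent copies of $X$. Let $W_k(\xi,\zeta)$ be the Wasserstein distance, i.e., the least $L^k$ distance between variables with the laws of $\xi$ and $\zeta$. By $\sup\zeta$ we mean the essential supremum.

**Lemma 3** Let the real sequence $a$ have infinitely many nonzero terms, with $\sum|a_j|<\infty$ and $\sum a_j^2=1$. Let $b>0$ and $0<\beta\le1$. There are $M,\kappa_0>0$, depending only on $a,b,\beta$, with the following property. Let $0<\kappa<\kappa_0$, and let $X,Z$ be centered and bounded in modulus by $1/\kappa$. Suppose that each of the four pairs $(\xi,\zeta)=\pm(X,Z),\pm(Z,X)$ satisfies

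$$W_2(\xi^a,\zeta)\le\kappa^\beta,\tag{10}$$

$$P\{\xi^a>y+1\}\le4P\{\zeta>y\}+\kappa,\qquad P\{\zeta>y+1\}\le4P\{\xi^a>y\}+\kappa\qquad(y\in\mathbb R),\tag{11}$$

$$P\{\zeta>\sup\zeta-y\}\ge b\min(1,y\kappa)\qquad(y\ge1).\tag{12}$$

Then $|X|,|Z|\le M\log(1/\kappa)$ almost surely.

*Proof.* In this proof constants depend only on $a,b,\beta$. Put $\ell=\log(1/\kappa)$, $\theta=\max|a_j|<1$ and $R=\max(\sup|X|,\sup|Z|)$. We may assume that $\sigma^2=EX^2\ge EZ^2$ and $\sigma>0$. We show that $R\le C(1+\sigma)\sqrt\ell$ and that $\sigma\le C\sqrt\ell$.

*Step 1: the range.* Let $D=\max(1,5/b)$. If $y+1\le\sup\zeta-D$, then $P\{\zeta>y+1\}\ge5\kappa$ by (12), and the term $\kappa$ in the second inequality of (11) can be absorbed. For other $y$ we have $P\{\zeta>y+1+D\}=0$. Hence $P\{\zeta>y+1+D\}\le5P\{\xi^a>y\}$ for all $y$, and so

$$Ee^{t\zeta}\le5e^{(1+D)t}\prod_jEe^{ta_j\xi},\qquad t>0.\tag{13}$$

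Define

$$\lambda(t)=\sup\{v^{-2}\log Ee^{v\xi}:\ 0<v\le t,\ \xi=\pm X,\pm Z\},\qquad V^2=\sup_t\lambda(t).$$

The number $V$ is finite because the variables are bounded and centered. From (13), $\lambda(t/\theta)\le\lambda(t)+C(t^{-2}+t^{-1})$. Summing along $t,t/\theta,t/\theta^2,\dots$ we get

$$V^2\le\lambda(t)+C_1(t^{-2}+t^{-1}),\qquad t>0.$$

Take $t=H/V$ with $H^2=2C_1$. For $0<v\le t$, Taylor's formula and the Cauchy–Schwarz inequality give

$$Ee^{v\xi}\le1+v^2\sigma\big(E\xi^2e^{2H|\xi|/V}\big)^{1/2}\le1+Cv^2\sigma V,$$

because $E\xi^2e^{2H|\xi|/V}\le V^2Ee^{(2H+2)|\xi|/V}\le2V^2e^{(2H+2)^2}$. Thus $V^2\le C\sigma V+V^2/2+CV$, i.e., $V\le C(1+\sigma)$. Finally,

$$5\kappa\le P\{\zeta>\sup\zeta-D\}\le\exp\{-(\sup\zeta-D)_+^2/(4V^2)\},$$

whence $R\le D+2V\sqrt\ell\le C(1+\sigma)\sqrt\ell$.

*Step 2: approximate normality.* On centered laws, the map $\mathcal T:\xi\mapsto\xi^a$ does not increase $W_2$, as is seen by coupling the copies pairwise (cf. Tanaka [16]). By (10), $W_2(\mathcal T^2X,X)\le2\kappa^\beta$, and hence $W_2(\mathcal T^{2k}X,X)\le2k\kappa^\beta$.

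Let $N$ be normal with mean zero and variance $\sigma^2$. For independent centered $\xi_j$ of total variance $\sigma^2$, the mean central limit theorem [5] states that $W_1(\sum\xi_j,N)\le\sigma^{-2}\sum E|\xi_j|^3$. It extends to series by a passage to the limit. Now $\mathcal T^{2k}X$ is a weighted sum of independent copies of $X$. The weights are at most $\theta^{2k}$ in modulus and their squares sum to one. Therefore $W_1(\mathcal T^{2k}X,N)\le\theta^{2k}/\kappa$. With $k=\lceil\ell/\log(1/\theta)\rceil$ and $\kappa$ small, we obtain

$$W_1(X,N)\le\alpha,\qquad\text{where }\alpha=\kappa^{\beta/2}.$$

*Step 3: the variance.* Fix a set $\mathcal J$ of $J=\lceil4/\beta\rceil$ indices with $a_j\ne0$. By (11) and (12), there is a constant $D_1$ such that

$$P\{X^a>\sup Z-D_1\}\ge(4J+2)\kappa,\qquad P\{X^a>\sup Z+1\}\le\kappa .$$

Couple $X$ and $N$ so that $P\{|X-N|>1\}\le\alpha$. Let $\tilde X=N$ if $|X-N|\le1$, and $\tilde X=X$ otherwise. Then $|\tilde X^a-X^a|\le\sum|a_j|$. Hence, for some $y$ and for the constant $\Delta=D_1+1+2\sum|a_j|$,

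$$P\{\tilde X^a>y\}\ge(4J+2)\kappa,\qquad P\{\tilde X^a>y+\Delta\}\le\kappa.\tag{14}$$

Suppose that $\sigma\ge C_2\sqrt\ell$. For $j\in\mathcal J$ put $d_j=\Delta/a_j$. If $C_2$ is large, the density of $N$ exceeds twice the density of $N-d_j$ only at points of modulus greater than $\sigma^2/(2|d_j|)$. The variable $N$ falls there with probability at most $2\exp\{-\sigma^2/(8d_j^2)\}\le\alpha$. Let $\mu$ and $\mu_j$ be the laws of $\tilde X$ and $\tilde X-d_j$. Since $P\{\tilde X\neq N\}\le\alpha$,

$$\mu(F)\le2\mu_j(F)+4\alpha\quad\text{for every Borel set }F.$$

Let $F_j$ be the positive set in a Hahn decomposition of $\mu-4\mu_j$. The last inequality gives $\mu(F_j)\le8\alpha$. Outside $F_j$ we have $\mu\le4\mu_j$, so that

$$P\{\tilde X^a>y,\ \tilde X_j\notin F_j\}\le4P\{\tilde X^a>y+\Delta\}\le4\kappa .$$

The events $\{\tilde X_j\in F_j\}$, $j\in\mathcal J$, are independent. Consequently

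$$P\{\tilde X^a>y\}\le4J\kappa+(8\alpha)^J\le4J\kappa+8^J\kappa^2,$$

which contradicts (14) for small $\kappa$. Thus $\sigma<C_2\sqrt\ell$, and Step 1 completes the proof. □

## 4. Convergence of the Identification Algorithm

We say that the *polygon condition* holds if there are $\sigma_1,\dots,\sigma_p\ge0$, not all zero, such that

$$\sigma_i|G_i(z)|\le\sum_{k\ne i}\sigma_k|G_k(z)|\qquad\text{for all }i\text{ and all }|z|=1.\tag{15}$$

For $p=2$ it says that $|G_1|$ and $|G_2|$ are proportional on the unit circle. For any $p$ it fails if each $|G_i|$ exceeds the sum of the others at some frequency.

**Theorem 1** Let system (1) satisfy (2)–(4), with $p\ge2$.

(a) If the polygon condition fails, then $\mathcal R_n\asymp n^{-s/(2s+1)}$, and estimate (5) attains this rate.

(b) If it holds, then $\mathcal R_n\ge c\,n^{-s/(2s+1)}\log n$. This bound holds already for one known stationary coupling, which does not depend on $n$.

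For two channels the logarithm is exact.

**Theorem 2** Let system (1) satisfy (2)–(4), with $p=2$.

(a) If $|G_1|$ and $|G_2|$ are not proportional on the unit circle, then $\mathcal R_n\asymp n^{-s/(2s+1)}$.

(b) If they are proportional and have no zeros there, and $G_1\ne G_2$, then $\mathcal R_n\asymp n^{-s/(2s+1)}\log n$.

(c) If $G_1=G_2$, then $\inf_n\mathcal R_n>0$.

Estimate (5) attains the rates in (a) and (b).

**Remark 1** The logarithm in Theorem 2(b) does not come from a degenerate pair of inputs. Under the coupling constructed below, every pair $(U_{t,1},U_{t',2})$ has a joint density which is positive almost everywhere on the square. Indeed, the underlying normal variables have correlations of modulus at most $\max|a_j|<1$, with $a$ as in the proof of Theorem 2.

*Proof of Theorem 1. Upper bound in (a).* Let $\sigma$ be a point of the unit simplex. For some $i$, (15) fails at a point $z_0$, and by continuity we may take $z_0\ne\pm1$. Put $Q(z)=(1-z)\sum_{j=0}^{l-1}\operatorname{Re}(z_0^j)z^j$. As $l\to\infty$, the density $|Q|^2/\|Q\|^2$ on the circle concentrates at $z_0$ and $\bar z_0$. So, for large $l$,

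$$\sigma_i\|QG_i\|>\sum_{k\ne i}\sigma_k\|QG_k\|.$$

By compactness, there is a finite family of filters with $Q(1)=0$ such that, for every $\sigma\in[0,\infty)^p$, some $Q$ of the family and some $i$ satisfy

$$\sigma_i\|QG_i\|-\sum_{k\ne i}\sigma_k\|QG_k\|\ge c\sum_k\sigma_k.\tag{16}$$

We work on the event where (8) holds in every channel $k$ for all the filters $QG_k$. Let $|S(m)|\le1$ and $x_k=m_k-Em_k(U_{t,k})$. Since $Q$ annihilates constants, (6) gives

$$\|QG_ix_i\|_n\le\sum_{k\ne i}\|QG_kx_k\|_n+Cn^{-1/2}.$$

By (8) and (16), $\sum_k\sigma(x_k)\le Cn^{-1/2}$. By (7), $\sigma^2(x_k)\ge c\|x_k\|_\infty^{2+1/s}$, so $\|x_k\|_\infty\le Cr$. As $m_k(u)=x_k(u)-x_k(0)$, we get $\omega\le Cr$, and Lemma 1 applies.

*Lower bound in (a).* Suppose that $m\in\mathcal M$ and a coupling satisfy

$$ES_t^2(m)\le\operatorname{var}(\varepsilon_0)/n,\qquad t=1,\dots,n.\tag{17}$$

Conditioning on the inputs and the internal noises shows that the laws of the data under $m$ and under $0$ have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$. Every estimate of $m_i(u)$ thus has mean error at least $|m_i(u)|/4$ for one of the two systems.

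Take $m_1(v)=c(h^s-|v-u|^s)_+$ and let the other characteristics vanish. Then $ES_t^2(m)\le Cc^2h^{2s+1}$, so (17) holds for small $c$, and $\mathcal R_n\ge cr/4$.

*Part (b).* By (15), at each $z$ the lengths $\sigma_i|G_i(z)|$ are the sides of a closed, possibly degenerate, plane polygon. Hence there are measurable functions $\Gamma_i$ on the circle such that, almost everywhere,

$$|\Gamma_i|=1,\qquad\Gamma_i(\bar z)=\overline{\Gamma_i(z)},\qquad\sum_i\sigma_iG_i\Gamma_i=0 .$$

Pass one standard Gaussian white noise through the frequency responses $\Gamma_i$. Each output $\{N_{t,i}\}_t$ is again standard Gaussian white noise, and

$$\sum_i\sigma_i\sum_jg_{j,i}N_{t-j,i}=0.\tag{18}$$

We next choose Lipschitz maps $\tau_i:[-1,1]\to[0,1]$ such that

$$\tau_i(U_{t,i})\text{ is uniform},\qquad\tau_i(0)=\tfrac12,\qquad\tau_i(u)=1.\tag{19}$$

To do so, first apply the distribution function of $f_i$. The images of $0$ and $u$ cut $[0,1]$ into at most three intervals. On each of them use, rescaled and suitably oriented, the piecewise linear path $\frac12\to0\to\frac12\to1$ whose first two legs are run twice as fast as the last. This path spends its time uniformly on $[0,1]$.

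Let $\Phi$ be the standard normal distribution function. Given the Gaussian sequences, draw the $U_{t,i}$ independently, each from the law $f_i$ conditioned on $\tau_i(U_{t,i})=\Phi(N_{t,i})$. This is a stationary coupling.

Define $T$ by $\Phi(-T)=h$, so that $T^2\asymp\log n$, and let $q$ be $\Phi^{-1}$ clipped at $\pm T$. For $h<v\le1/2$,

$$q'(v)\le\frac{C}{v\sqrt{\log(1/v)}}\le\frac{Cv^{s-1}}{h^sT}.$$

By integration and symmetry, $|q(v)-q(v')|\le C|v-v'|^s/(rT)$ on $[0,1]$. For small $c$, the functions

$$m_i=c\,rT\sigma_i\;q\circ\tau_i$$

therefore satisfy (4), and $m_i(u)=c\,\sigma_irT^2$. By (18), only the clipping errors contribute to $S_t(m)$. Since $\Phi(-T-y)\le he^{-Ty}$ for $y\ge0$, we have $E(|N_{t,i}|-T)_+^2\le4h/T^2$. Minkowski's inequality now gives $ES_t^2(m)\le Cc^2r^2h=Cc^2/n$. Thus (17) holds for small $c$, and (b) follows. □

*Proof of Theorem 2.* Part (a) and the lower bound in (b) are contained in Theorem 1. For (c), couple the inputs so that $\tau_1(U_{t,1})=\tau_2(U_{t,2})$, and take $m_1=c(\tau_1-\frac12)$ and $m_2=-c(\tau_2-\frac12)$. Then $S_t(m)=0$, while $m_1(u)=c/2$.

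It remains to prove the upper bound in (b). We may assume that $|G_1|=\gamma|G_2|$ on the circle, with $\gamma\le1$. The function $A=G_1/(\gamma G_2)$ is analytic near the circle and has modulus one on it. It is thus a filter with $\sum a_j^2=1$, and $A^{-1}$ has coefficients $a_{-j}$. Infinitely many $a_j$ are nonzero. Otherwise $A(z)A(1/z)=1$ would force $A=\pm z^k$, and the normalization in (2) would give $G_1=G_2$.

We work on the event where (9) holds in both channels for the filters $1$, $A$ and $A^{-1}$. Let $m\in\mathcal M$ and $|S(m)|\le1$. Put

$$X_t=\frac\gamma r\{m_1(U_{t,1})-Em_1(U_{t,1})\},\qquad Z_t=-\frac1r\{m_2(U_{t,2})-Em_2(U_{t,2})\}.$$

Let $X,Z$ have the laws of $X_t,Z_t$, with $m$ regarded as fixed, and let $R=\max(\sup|X|,\sup|Z|)$. We claim that $R\le C\log n$. It suffices to prove this when $R\le\log^2n$. Indeed, a larger $R$ could be reduced to exactly $\log^2n$ by shrinking $m$, which would then be a contradiction.

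The sequence $S_t(m)$ differs from $rG_2(AX-Z)$ by a constant. Applying (6) with $B=1/G_2$ and with $B=1/(AG_2)$, we find numbers $\alpha,\alpha'$ such that

$$\|AX-Z+\alpha\|_n^2\le Ch,\qquad\|A^{-1}Z-X+\alpha'\|_n^2\le Ch.\tag{20}$$

We verify the assumptions of Lemma 3 for the pair $(X,Z)$, with $\kappa=C_0h$ and $C_0$ large. The other three pairs are treated in the same way, because the classes $\mathcal X_i$ are symmetric and $(A^{-1}Z)_t$ has the law of $Z^a$. Since $s>1/2$,

$$\delta_n:=e_n/r\le n^{-c},\qquad\nu_n^2=o(h).$$

The distance $W_1$ is the $L^1$ distance between distribution functions. By (9), the empirical law of each of the sequences $AX$ and $Z$ is within $2\delta_n+C\nu_n\log^2n$ of its true law in $W_1$. The true laws are centered, so (20) gives $|\alpha|\le n^{-c}$, and then $W_1(X^a,Z)\le n^{-c}$. Both variables are bounded by $C\log^2n$, so $W_2^2\le CW_1\log^2n$. Hence (10) holds with some $\beta$ depending only on $s$.

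Using in turn (9), Chebyshev's inequality with (20), and (9) again, we get

$$\begin{aligned}P\{X^a>y+1\}&\le2P_n\{AX>y+1-\delta_n\}+2\nu_n^2\\&\le2P_n\{Z>y+\delta_n\}+Ch+2\nu_n^2\\&\le4P\{Z>y\}+Ch+6\nu_n^2.\end{aligned}$$

The same holds with $AX$ and $Z$ interchanged. This is (11). Finally, (12) follows from (7), since $(yr)^{1/s}\ge yh$ for $y\ge1$.

Lemma 3 gives $R\le C\log n$. Since $m_i(0)=0$, we have $|m_i(u)|\le2rR/\gamma$. Thus $\omega\le Cr\log n$, and Lemma 1 completes the proof. □

**Remark 2** Theorem 2(b) does not extend to Gaussian inputs. For the inputs $N_{t,i}$, the linear characteristics $m_i(v)=\sigma_iv$ produce no output, by (18). With bounded inputs they have to be clipped, and only the rare clipping errors reveal them.

## 5. Three-Channel Systems

By Theorem 2, two filters without zeros on the circle allow consistent identification under every coupling as soon as they differ. With three channels, failure is not removed by a small change of the filters.

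**Theorem 3** There is an absolute constant $\rho>0$ with the following property. Let $p=3$, let (2) and (3) hold, and let $|g_{j,i}|\le\rho^j$ for all $i$ and all $j\ge1$. Then there are a stationary coupling and an $m\in\mathcal M$ such that $m_i(u)\ne0$ for $i=1,2,3$, and $S_t(m)=0$ almost surely for all $t$. In particular, $\inf_n\mathcal R_n>0$.

No linear relation among the three filters is assumed. We build the coupling one instant at a time. On $[-1,1]$ define the densities

$$\psi(x)=\frac{2-|x|}3,\qquad\psi_\mu(x)=\psi(x)+\mu\operatorname{sgn}x,\qquad|\mu|\le\delta:=\frac1{100}.$$

The mean of $\psi_\mu$ is $\mu$.

**Lemma 4** For $\mu=(\mu_1,\mu_2,\mu_3)\in[-\delta,\delta]^3$ there is a law $\pi_\mu$ of $(X_1,X_2,X_3)$ such that:

(a) $X_i$ has density $\psi_{\mu_i}$, and $X_1+X_2+X_3=\mu_1+\mu_2+\mu_3$;

(b) every bounded centered function $F$ of $(X_1,X_2,X_3)$ can be written as $F_1+F_2$, where $E(F_i\mid X_i)=0$ and $\|F_i\|_\infty\le C\|F\|_\infty$ with an absolute constant $C$.

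The law and the decomposition depend measurably on $\mu$ and on any parameter of $F$.

*Proof.* Put $\nu=\sum\mu_i$. Let $\Theta_1,\Theta_2$ be independent and uniform on $[0,1)$. Define $\Theta_3\in[0,1)$ and $k\in\{0,1,2,3\}$ by $\sum\Theta_i=\nu+k$. The $\Theta_i$ are uniform and pairwise independent, so $E(k\mid\Theta_i)=\Theta_i+1-\nu$.

Let $w=2$ if $\Theta_1-\Theta_2$ lies in $[1/4,3/4]$ modulo one, and $w=0$ otherwise. Given any single $\Theta_i$, this difference is uniform modulo one, so $E(w\mid\Theta_i)=1$. If $k=0$ or $k=3$, then $|\Theta_1-\Theta_2|\le|\nu|$, and $w=0$.

Given $\Theta$, choose $D\in\{0,1\}^3$ with $\sum D_i=k$ and

$$P\{D_i=1\mid\Theta\}=k/3+w(\nu/3-\mu_i).$$

For $k=1,2$ this defines a law on the three possible patterns, each having probability at least $1/4$. Put $X_i=\Theta_i-D_i$. Then $\sum X_i=\nu$ and $P\{D_i=1\mid\Theta_i\}=(\Theta_i+1)/3-\mu_i$, which gives (a).

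The density of $(X_1,X_2)$ is at least $1/4$ on the hexagon $|x_1|,|x_2|,|\nu-x_1-x_2|<1$, and the marginal densities are at most one. Hence, given any $X_1$, we have $|X_2|\le1/4$ with probability at least $1/20$. Given such an $X_2$, the density of $X_1$ is at least $1/4$ on $[-1/4,1/4]$. Thus the chain $X_1\to X_2\to X_1$ satisfies Doeblin's condition, uniformly in $\mu$.

We now alternate conditional expectations, as in [1]. Let $F^{(0)}=F$. Let $F^{(l)}$ be the conditional expectation of $F^{(l-1)}$ given $X_1$ for odd $l$, and given $X_2$ for even $l$. These functions are centered, so $\|F^{(l)}\|_\infty\le Ce^{-cl}\|F\|_\infty$. Let $F_1$ and $F_2$ be the sums of $F^{(l-1)}-F^{(l)}$ over odd and over even $l\ge1$, respectively. This proves (b), and measurability is clear from the formulas. □

*Proof of Theorem 3.* Put $X_{t,i}=0$ for $t\le0$. Let $\mathcal F_{t,i}$ be generated by the $i$th sequence up to time $t$, and $\mathcal F_t$ by all three. For an $\mathcal F_t$-measurable $F$, define

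$$[F]_t=\inf\Big\{\sum_{i=1}^3\|F_i\|_\infty:\ F=\sum_{i=1}^3F_i,\ \ F_i\text{ is }\mathcal F_t\text{-measurable},\ \ E(F_i\mid\mathcal F_{t,i})=0\Big\}.$$

This quantity is subadditive and homogeneous. With an absolute constant $\Lambda$ chosen below, we construct the sequences so that, for every $t\ge0$,

(i) $X_{1,i},\dots,X_{t,i}$ are i.i.d. with density $\psi$, for each $i$;

(ii) $\sum_i\sum_{j\ge0}g_{j,i}X_{k-j,i}=0$ for $k\le t$;

(iii) $[X_{k,i}]_t\le\Lambda^{t-k+1}$ for $1\le k\le t$.

For $t=0$ there is nothing to prove. Suppose that (i)–(iii) hold at time $t$, and put $\nu=-\sum_i\sum_{j\ge1}g_{j,i}X_{t+1-j,i}$. If $\rho$ is small enough, then

$$[\nu]_t\le3\sum_{j\ge1}(\rho\Lambda)^j<\delta.$$

Hence $\nu=\mu_1+\mu_2+\mu_3$, where the $\mu_i$ are $\mathcal F_t$-measurable, $|\mu_i|\le\delta$ and $E(\mu_i\mid\mathcal F_{t,i})=0$. Given $\mathcal F_t$, draw the next triple from $\pi_\mu$. Then (ii) holds at time $t+1$. Since $\psi_\mu$ is affine in $\mu$, the density of $X_{t+1,i}$ given $\mathcal F_{t,i}$ is $\psi$. This gives (i).

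For (iii), we show that every bounded $\mathcal F_{t+1}$-measurable $F$ satisfies

$$[F]_{t+1}\le C_3\big(\|F\|_\infty+[E(F\mid\mathcal F_t)]_t\big)\tag{21}$$

with an absolute constant $C_3\ge1$. Let $E(F\mid\mathcal F_t)=\sum F_i$ be a representation as in the definition of $[\,\cdot\,]_t$. Put

$$\tilde F_i=F_i\,\psi(X_{t+1,i})/\psi_{\mu_i}(X_{t+1,i}).$$

Then $|\tilde F_i|\le2|F_i|$, and $E\{\tilde F_i\,\chi(X_{t+1,i})\mid\mathcal F_t\}=F_i\int\chi\psi$ for every bounded $\chi$. It follows that $E(\tilde F_i\mid\mathcal F_t)=F_i$ and $E(\tilde F_i\mid\mathcal F_{t+1,i})=0$.

The remainder $F-\sum\tilde F_i$ is centered given $\mathcal F_t$. Lemma 4(b), applied for each fixed past, splits it into two terms with norms at most $C(\|F\|_\infty+\sum\|F_i\|_\infty)$. The $i$th term is centered given $(\mathcal F_t,X_{t+1,i})$, and hence given $\mathcal F_{t+1,i}$. This proves (21).

Take $\Lambda=2C_3$. By (21),

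$$[X_{k,i}]_{t+1}\le C_3(1+\Lambda^{t-k+1})\le\Lambda^{t-k+2}\quad(k\le t),\qquad[X_{t+1,i}]_{t+1}\le C_3(1+[\mu_i]_t)\le\Lambda .$$

The induction is complete.

Now take a weak limit point of the averages of the time shifts of this law on the compact space $([-1,1]^3)^{\mathbb Z}$. It is stationary, and each of its three sequences is i.i.d. with density $\psi$. The relation in (ii) defines a closed set, so it holds at all times.

Let $\Psi$ be the distribution function of $\psi$, and let $\tau_i$ be as in (19). Draw the inputs as in the proof of Theorem 1(b), now with $\tau_i(U_{t,i})=\Psi(X_{t,i})$. The functions $m_i=c\,\Psi^{-1}\circ\tau_i$ are Lipschitz and satisfy (4) for small $c$. Moreover, $m_i(u)=c$ and $m_i(U_{t,i})=cX_{t,i}$, so $S_t(m)=0$. □

## 6. Concluding Remarks

Under assumptions (2)–(4), the amplitude responses alone decide whether the one-dimensional rate survives every coupling of white inputs. When two channels with nonvanishing responses differ only in gain and phase, the price is exactly $\log n$. One factor $\sqrt{\log n}$ is the ratio of the range of a clipped normal variable to its standard deviation. The other comes from the steepness of the normal tail at the clipping level.

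We have not determined the rates for $s\le1/2$ or $s>1$. Only the lower bound of Theorem 1(b) is proved for distinct filters with proportional amplitude responses that vanish somewhere on the circle. The same is true for three or more channels that satisfy the polygon condition but are not covered by Theorem 3.
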